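# Robust Identification of Switched Linear Systems via ℓ₁-Norm Minimization: A Proof by One Descent Step

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a simple proof of the robustness theorem of Jiang and Fang (2015). The theorem states that, if the regressor matrix satisfies a balance condition and the noise is bounded by $\rho$, then the $\ell_1$-norm estimator finds the most frequently active subsystem of a switched linear system with error at most $c_0\rho$. The standard proof compares the cost at the estimate with the cost at the true parameter. We instead move the estimate slightly toward the true parameter and observe which residuals shrink. The argument needs no lemma, and it also gives exact recovery from noise-free data under weak balance. With an additional counting step, it yields the smallest $c_0$ that depends only on the balance constant, the total number of samples and the number of samples from that subsystem.

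*Keywords:* $\ell_1$-norm minimization, weighted median, bounded noise, system identification, switched linear systems

## 1. INTRODUCTION

A switched linear (SL) system produces each output from one of finitely many linear models. Its identification is difficult because the data do not record which model was active. Clustering (Ferrari-Trecate et al. (2003)) and algebraic methods (Vidal et al. (2003)) are two ways to handle the missing labels. A third, due to Bako (2011), fits one subsystem at a time and treats the samples of the others as sparse gross errors. Its convex form is least absolute deviation regression, which Candès and Tao (2005) and Dwork et al. (2007) studied as a decoding method.

Jiang and Fang (2015) analyzed this estimator under a condition on the regressors called balance. Their main result, Theorem 19, bounds the estimation error by a constant times the noise level. Their Theorem 17 is its noise-free counterpart.

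The shortest earlier proof of such a bound known to us is in Karmalkar and Price (2019, Section 4). Essentially the same argument appears in Jiang and Fang (2015), in Bako (2017, Theorem 3), and in Flores and Briceño-Arias (2013, Lemma 3.3), who trace it to He et al. (1990). It proceeds as follows. The cost at the estimate is compared with the cost at the true parameter, and both costs are split between the wanted subsystem and the rest. The reverse triangle inequality is applied to each part, in opposite directions. Finally, the possibly large residuals of the other subsystems are cancelled between the two costs.

We replace this calculation by one observation about signs. If the prediction error at a sample of the wanted subsystem exceeds the noise, then the residual there shrinks as the estimate moves toward the true parameter. At a minimizer, such samples can therefore carry at most half of the total prediction error, and the theorem follows.

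The underlying principle is classical. Along any line, a least absolute deviation fit is a weighted median, a fact going back to Boscovich and Laplace (see Bloomfield and Steiger (1983)). It is also contained in the optimality conditions of Bako and Ohlsson (2016, Theorem 4), and locating a convex estimator by the sign of a radial derivative is a standard device in statistics. Our contributions are the following uses of this principle.

- One argument proves both robustness to bounded noise under balance and exact noise-free recovery under weak balance. It never evaluates the cost at the true parameter, and it has no outlier terms to cancel. The earlier proof is itself only a few lines long, so the saving is in the ingredients more than in the length.
- Under balance and bounded noise, the argument leads to the optimal constant among those depending only on the balance constant and the two sample counts. An example shows that this constant cannot be deduced from the comparison of the two costs alone.

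Section 2 states the problem, and Section 3 contains the whole proof of the main theorem. Section 4 improves the constant, Section 5 gives the extremal examples, and Section 6 concludes.

**Notation:** For $x\in\mathbb{R}^N$ and $\mathcal{T}\subseteq\{1,\dots,N\}$, $x_{\mathcal T}$ is the sub-vector indexed by $\mathcal T$. The complement and the cardinality of $\mathcal T$ are $\mathcal T^c$ and $|\mathcal T|$. The $\ell_1$ and Euclidean norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Empty sums are zero.

## 2. PROBLEM FORMULATION

The data $\{\varphi(t),y(t)\}_{t=1}^N$ are generated by

$$y(t)=\theta_{\sigma(t)}^T\varphi(t)+e(t),\tag{1}$$

where the parameters $\theta_1,\dots,\theta_s\in\mathbb{R}^n$, the switching sequence $\sigma(t)$ and the noise $e(t)$ are unknown. Put

$$\mathcal I_1=\{t:\sigma(t)=1\},\qquad N_1=|\mathcal I_1|,\qquad k=N-N_1 .$$

With $X=[\varphi(1)\ \cdots\ \varphi(N)]$ and $Y=[y(1)\ \cdots\ y(N)]^T$, the parameter $\theta_1$ is estimated by solving

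$$\underset{\theta}{\text{minimize}}\ \ F(\theta)\triangleq\|Y-X^T\theta\|_1 .\tag{2}$$

This is equivalent to a feasible linear program that is bounded below, so it has a solution. All bounds below hold for every solution.

**Definition 1.** (Jiang and Fang (2015)). The matrix $X^T$ is *$k$-balanced with constant* $\varsigma>0$ if

$$\|(X^Tz)_{\mathcal K}\|_1+\varsigma\|z\|_2<\|(X^Tz)_{\mathcal K^c}\|_1\tag{3}$$

whenever $z\neq0$ and $|\mathcal K|=k$. It is *weakly $k$-balanced* if this holds with $\varsigma=0$.

*Remark 2.* Inequality (3) can be rewritten as

$$\|(X^Tz)_{\mathcal K}\|_1+\frac{\varsigma}{2}\|z\|_2<\frac12\|X^Tz\|_1 .\tag{4}$$

Thus any $k$ samples carry less than half of $\|X^Tz\|_1$, with margin $\frac\varsigma2\|z\|_2$.

## 3. ℓ₁-NORM MINIMIZATION APPROACH

Parts (a) and (b) below are Theorems 19 and 17 of Jiang and Fang (2015), respectively.

**Theorem 3.** Let $\hat\theta$ be a solution to (2).

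(a) If $\sup_t|e(t)|\le\rho$ and $X^T$ is $k$-balanced with constant $\varsigma$, then $\|\hat\theta-\theta_1\|_2\le c_0\rho$, where $c_0=2N_1/\varsigma$.

(b) If $e(t)=0$ for all $t$ and $X^T$ is weakly $k$-balanced, then $\hat\theta=\theta_1$.

**Proof.** In case (b), take $\rho=\varsigma=0$. Suppose that $h=\hat\theta-\theta_1\ne0$, and let

$$u=X^Th,\qquad \mathcal J=\{t\in\mathcal I_1:|u_t|>\rho\}.$$

Move $\hat\theta$ to $\hat\theta-\varepsilon h$, with $\varepsilon>0$ small. The $t$-th residual moves by a distance $\varepsilon|u_t|$. For $t\in\mathcal J$ it moves toward zero, because it equals $e(t)-(1-\varepsilon)u_t$ and $|e(t)|<(1-\varepsilon)|u_t|$. The cost cannot decrease, so $\|u_{\mathcal J}\|_1\le\|u_{\mathcal J^c}\|_1$. Hence

$$\frac12\|u\|_1\le\|u_{\mathcal J^c}\|_1\le\|u_{\mathcal I_1^c}\|_1+N_1\rho .\tag{5}$$

Now (4) with $z=h$ and $\mathcal K=\mathcal I_1^c$ gives $\frac\varsigma2\|h\|_2<N_1\rho$. This proves (a), and in case (b) it is the contradiction $0<0$. ∎

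*Remark 4.* Jiang and Fang obtain $c_0=N_1/\varsigma$ from their equation (7), which is (4) with the margin $\varsigma/2$ written as $\varsigma$. Their constant is therefore the one in Theorem 3. Example 8 shows that the two normalizations must be kept apart.

*Remark 5.* The same proof works with $\mathcal J=\{t\in\mathcal I_1:|u_t|>|e(t)|\}$, and then $N_1\rho$ is replaced by $\sum_{t\in\mathcal I_1}|e(t)|$. Moreover, balance is used only for $\mathcal K=\mathcal I_1^c$. We thus also obtain

$$\|\hat\theta-\theta_1\|_2\le\frac2\varsigma\sum_{t\in\mathcal I_1}|e(t)|,$$

which is the form of the bound given for this estimator by Bako (2017) and Karmalkar and Price (2019).

## 4. OPTIMAL ERROR CONSTANT

The last inequality in (5) allows $\rho$ for every sample of the first subsystem. A closer count shows that only the excess of these samples over the others matters. Denote this excess by

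$$d=N_1-k=2N_1-N .$$

**Theorem 6.** Assume that $\sup_t|e(t)|\le\rho$ and that $X^T$ is $k$-balanced with constant $\varsigma$. Then $d\ge1$, and every solution $\hat\theta$ to (2) satisfies

$$\|\hat\theta-\theta_1\|_2\le\frac{\max\{d,\,2d-2\}}{\varsigma}\,\rho .\tag{6}$$

For each pair $(N,N_1)$ with $N/2<N_1\le N$, the numerator cannot be replaced by a smaller number depending only on $N$ and $N_1$, even when $n=1$.

**Proof.** For $z\neq0$, let $a_1\ge\dots\ge a_N$ be the absolute values of the entries of $X^Tz$. Applying (3) to the $k$ largest entries gives

$$\varsigma\|z\|_2<\sum_{i>k}a_i-\sum_{i\le k}a_i .$$

The right side can be positive only if $N-k>k$, so $d\ge1$. Since $a_{k+i}\le a_i$ for $1\le i\le k$, we obtain

$$\varsigma\|z\|_2<\sum_{i>2k}a_i ,\tag{7}$$

where the sum consists of the $d$ smallest values.

Suppose that $h=\hat\theta-\theta_1\neq0$. Take $u$ and $\mathcal J$ as in the proof of Theorem 3, and let $\mathcal L=\mathcal I_1\setminus\mathcal J$, so that $|u_t|\le\rho$ on $\mathcal L$.

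If $|\mathcal L|\ge d$, then (7) with $z=h$ gives $\varsigma\|h\|_2<d\rho$.

If $|\mathcal L|\le d-1$, then the first inequality in (5) gives

$$\frac12\|u\|_1\le\|u_{\mathcal I_1^c}\|_1+(d-1)\rho ,$$

and (4) yields $\varsigma\|h\|_2<(2d-2)\rho$.

This proves (6). Optimality is shown in Example 7 for $d\le2$ and in Example 8 for $d\ge3$. ∎

## 5. NUMERICAL EXAMPLES

Both examples are solved exactly. Fix $k\ge0$, $d\ge1$ and $\rho>0$, so that $N_1=k+d$ and $N=2k+d$. Take $n=1$, $s=2$ and $\theta_1=0$.

*Example 7.* (Equal regressors). Let $\varphi(t)=1$ for all $t$, and let $\theta_2=2N_1\rho/d$. Set $e(t)=\rho$ on $\mathcal I_1$ and $e(t)=0$ elsewhere. Then $X^T$ is $k$-balanced with any constant $\varsigma\in(0,d)$, and

$$F(\theta)=N_1|\rho-\theta|+k|\theta_2-\theta| .$$

Since $N_1>k$, the unique minimizer is $\hat\theta=\rho$. Hence $\varsigma|\hat\theta-\theta_1|/\rho\to d$ as $\varsigma\uparrow d$. This proves the optimality of (6) for $d\le2$.

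The same data show the limit of the cost comparison. We have

$$F(\theta_2)-F(\theta_1)=d\,\theta_2-2N_1\rho=0,$$

while $\varsigma|\theta_2-\theta_1|/\rho\to2N_1$ as $\varsigma\uparrow d$. An argument that uses optimality only through $F(\hat\theta)\le F(\theta_1)$ applies equally to the point $\theta_2$. It therefore cannot give a numerator below $2N_1$, whereas the numerator in (6) is always below $2N_1$.

*Example 8.* (Two regressor sizes). Let $d\ge3$, $1\le M<d-1$ and $\theta_2=\rho$, and take the following data.

| Number of samples | $\sigma(t)$ | $\varphi(t)$ | $e(t)$ | $y(t)$ |
|---|---|---|---|---|
| $d-1$ | 1 | $1$ | $\rho$ | $\rho$ |
| $k+1$ | 1 | $M$ | $0$ | $0$ |
| $k$ | 2 | $M$ | $0$ | $M\rho$ |

The regressors sum to $d-1+(2k+1)M$, and the $k$ largest sum to $kM$. So $X^T$ is $k$-balanced with any constant $\varsigma\in(0,\,d-1+M)$. The cost is

$$F(\theta)=(d-1+kM)\,|\rho-\theta|+(k+1)M\,|\theta| .$$

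Since $M<d-1$, the first weight exceeds the second, and the unique minimizer is $\hat\theta=\rho$. Taking $M$ close to $d-1$ and $\varsigma$ close to $d-1+M$ makes $\varsigma|\hat\theta-\theta_1|/\rho$ arbitrarily close to $2d-2$. This proves the optimality of (6) for $d\ge3$.

For instance, let $N=6$, $N_1=5$, $M=2.5$ and $\varsigma=5.25$. The actual error is $\rho$. Theorem 3 bounds it by about $1.90\rho$, and Theorem 6 by about $1.14\rho$. The value $N_1\rho/\varsigma\approx0.95\rho$ is below the actual error, so $c_0=N_1/\varsigma$ is not valid in general when $\varsigma$ is normalized as in (3).

## 6. CONCLUSIONS

Under the balance condition, robustness of the $\ell_1$-norm estimator to bounded noise follows from a single small step toward the true parameter. The same step gives exact recovery from noise-free data under weak balance. With a counting argument, it also determines the best error constant in terms of $N$, $N_1$ and $\varsigma$. These results concern the first subsystem and take balance as a hypothesis, as the original theorems do. A natural next question is how the optimal constant behaves when the remaining subsystems are estimated from imperfectly classified data.

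## REFERENCES

Bako, L. (2011). Identification of switched linear systems via sparse optimization. *Automatica*, 47(4), 668–677.

Bako, L. (2017). On a class of optimization-based robust estimators. arXiv:1705.02837.

Bako, L. and Ohlsson, H. (2016). Analysis of a nonsmooth optimization approach to robust estimation. *Automatica*, 66, 132–145. arXiv:1402.1899.

Bloomfield, P. and Steiger, W.L. (1983). *Least Absolute Deviations: Theory, Applications, and Algorithms*. Birkhäuser.

Candès, E.J. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51(12), 4203–4215.

Dwork, C., McSherry, F., and Talwar, K. (2007). The price of privacy and the limits of LP decoding. In *Proc. 39th ACM Symp. Theory of Computing*, 85–94.

Ferrari-Trecate, G., Muselli, M., Liberati, D., and Morari, M. (2003). A clustering technique for the identification of piecewise affine systems. *Automatica*, 39, 205–217.

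Flores, S. and Briceño-Arias, L.M. (2013). Regularization of $\ell_1$ minimization for dealing with outliers and noise in statistics and signal recovery. arXiv:1310.7637.

He, X., Jurečková, J., Koenker, R., and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica*, 58(5), 1195–1214.

Jiang, W. and Fang, H.-T. (2015). Identification of switched linear systems via sparse optimization. *IFAC-PapersOnLine*, 48(28), 680–685.

Karmalkar, S. and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. In *2nd Symp. Simplicity in Algorithms*. arXiv:1809.08055.

Vidal, R., Soatto, S., Ma, Y., and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. In *Proc. 42nd IEEE Conf. Decision and Control*, 167–172.
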